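# Omni-Masked Gradient Descent Revisited: A Short Convergence Proof via the Mean Value Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Omni-Masked Gradient Descent (OMGD) saves memory by updating a few coordinates at a time, while visiting each (mask, sample) pair once per cycle. Yang et al. (2026) showed that it finds an $\epsilon$-stationary point of a smooth nonconvex objective in $\mathcal O(\epsilon^{-3})$ iterations. We give a short, self-contained proof of their theorem with the same assumptions, step size and iteration bound. The proof measures a cycle against the largest gradient norm it contains and applies the mean value theorem once. It needs no error bound over windows and no recursive estimate of the drift. The argument also recovers the companion theorem under the Polyak–Łojasiewicz (PL) condition, and a larger step size improves the leading term of the nonconvex bound by a factor of $32\sqrt M$, where $M$ is the number of masks.

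## 1 Introduction

Gradients and optimizer states account for much of the memory used in training large models, and masking most coordinates at each step reduces this cost (Pan et al., 2024). OMGD (Yang et al., 2026) draws masks and samples jointly without replacement. Its main guarantee, Theorem 4.6 of that paper, gives an explicit step size and an explicit $T=\mathcal O(\epsilon^{-3})$ for which $\min_{0\le t\le T}\|\nabla F(\theta_t)\|\le\epsilon$.

The proof of this guarantee compares a block of steps with a full gradient step taken at the start of the block. This has three costs. (i) The blocks are windows whose length depends on $\epsilon$, so a separate lemma must control the error over arbitrary windows. (ii) The drift of the iterates is bounded through gradients that themselves depend on the drift, which gives an inequality with the drift on both sides. (iii) The solution is substituted into a quadratic upper bound on $F$, leaving error terms to absorb and balance. The standard epochwise analyses of shuffling methods avoid (i) but keep (ii) and (iii).

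Can all three be avoided without weakening the theorem? We show that they can, by giving the start of the cycle no special role. Let $G$ be the **largest full-gradient norm in the cycle**. If $G\ge\epsilon$, every sample gradient used in the cycle is at most a fixed multiple of $G$, so the drift is bounded at once. We then compare the cycle with the full gradient at the **mean value point** between its endpoints, where the first-order formula for the change in $F$ is exact.

Our contributions are as follows.

- We prove the main theorem of Yang et al. (2026) with its constants unchanged. The whole proof is in Appendices A.1–A.3 and uses none of their lemmas.
- We show that the conclusion holds for a range of step sizes, the largest of which improves the dependence on $M$.
- We derive their constant-step PL theorem from the same descent lemma.

**Table 1.** Ingredients of the nonconvex convergence proofs.

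| Argument | Window error bound | Drift on both sides | Quadratic bound with error terms |
|---|:-:|:-:|:-:|
| Windowed (Lu et al., 2022; Yang et al., 2026) | yes | yes | yes |
| Epochwise, without masks (Mishchenko et al., 2020; Nguyen et al., 2021) | no | yes | yes |
| **This paper** | **no** | **no** | **no** |

## 2 Related Work

The theorem and our proof draw on two bodies of work.

**SGD with Shuffling.** Nguyen et al. (2021) and Mishchenko et al. (2020) prove $\mathcal O(\epsilon^{-3})$ bounds by treating an epoch as a perturbed gradient step from its starting point. Theorem 3 of Nguyen et al. allows arbitrary permutations and is the closest unmasked counterpart of the result studied here. Lu et al. (2022) work with the average gradient error over windows, and the proof of Yang et al. (2026) follows that scheme. Koloskova et al. (2024) and Li et al. (2025) give further analyses for general orderings, and Emmanouilidis (2026) surveys the area. Like these works, we rely on the fact that a full pass, evaluated at one point, sums to the full gradient.

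**Incremental and Inexact Gradient Methods.** Solodov (1998) and Bertsekas and Tsitsiklis (2000) study incremental methods under growth conditions on the component gradients. When those gradients are uniformly bounded, the drift bound is well known to be immediate. Our use of $G$ gives the same convenience without that assumption. Maxima over recent iterates are familiar from delayed gradient methods (Gürbüzbalaban et al., 2017), and the mean value theorem from line-search proofs. It is also classical that a gradient with small relative error is a descent direction (Polyak, 1987). Our contribution is the combination of these devices in Lemma 4.5, which we have not seen in earlier analyses of shuffling.

## 3 Methodology

### 3.1 Problem Formulation

Given samples $z^{(1)},\dots,z^{(N)}$ and a differentiable loss $f$, the objective is

$$F(\theta)=\frac1N\sum_{i=1}^N f(\theta;z^{(i)}),\qquad\theta\in\mathbb R^d.$$

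We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, and $\Delta=F(\theta_0)-\inf F$.

### 3.2 Omni-Masked Gradient Descent

The algorithm of Yang et al. (2026) runs in cycles of $n:=MN$ steps. A cycle consists of the steps $t=\tau,\dots,\tau+n-1$, where $\tau$ is a multiple of $n$. Its *iterates* are $\theta_\tau,\dots,\theta_{\tau+n}$, including both endpoints.

Each cycle has its own masks $S^{(1)},\dots,S^{(M)}$, which are nonnegative vectors with

$$\sum_{j=1}^M S^{(j)}=M\mathbf 1_d.\tag{1}$$

During the cycle, $(S_t,z_t)$ runs once through all pairs $(S^{(j)},z^{(i)})$, and

$$\theta_{t+1}=\theta_t-\eta g_t,\qquad g_t=S_t\odot\nabla f(\theta_t;z_t).\tag{2}$$

OMGD chooses the order at random, but our results hold for every order. By (1), for **every** $\theta\in\mathbb R^d$,

$$\sum_{t=\tau}^{\tau+n-1}S_t\odot\nabla f(\theta;z_t)=\Big(\sum_{j=1}^M S^{(j)}\Big)\odot\sum_{i=1}^N\nabla f(\theta;z^{(i)})=n\nabla F(\theta).\tag{3}$$

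## 4 Theoretical Results

We use the three assumptions of Yang et al. (2026).

**Assumption 4.1** (Lower boundedness). $\inf F>-\infty$.

**Assumption 4.2** ($L$-smoothness). For some $L>0$, each map $\nabla f(\cdot\,;z^{(i)})$ is $L$-Lipschitz. Hence so is $\nabla F$.

**Assumption 4.3.** There are constants $C_1,C_2\ge0$ such that, for all $i$ and $\theta$,

$$\|\nabla f(\theta;z^{(i)})-\nabla F(\theta)\|^2\le C_1^2+C_2^2\|\nabla F(\theta)\|^2.$$

Apart from (3), the masks enter the proof only through the following form of the Cauchy–Schwarz inequality.

**Lemma 4.4.** *Let $I$ be a set of steps in one cycle, and let $\|v_t\|\le a$ for $t\in I$. Then*

$$\Big\|\sum_{t\in I}S_t\odot v_t\Big\|\le n\sqrt M\,a.$$

For a target accuracy $\epsilon>0$, we consider step sizes with

$$0<\eta\le\frac1{6LMn\kappa},\qquad\kappa:=1+C_2+\frac{C_1}{\epsilon}.\tag{4}$$

For such a step size, a cycle either consists entirely of $\epsilon$-stationary points or makes definite progress.

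**Lemma 4.5** (Descent lemma). *Suppose that Assumptions 4.2–4.3 and (4) hold. For the cycle starting at $\tau$, let $G=\max_{\tau\le t\le\tau+n}\|\nabla F(\theta_t)\|$. If $G\ge\epsilon$, then any two iterates of the cycle are within $D:=G/(6L\sqrt M)$ of each other, and*

$$F(\theta_{\tau+n})\le F(\theta_\tau)-\frac{\eta n}{2}G^2.$$

Yang et al. (2026) state their theorems in terms of two constants, which their Appendix A.1 sets to

$$C=2M^{3/2}NC_1,\qquad\Phi=2M^{3/2}N\sqrt{1+C_2^2}.$$

We use only the following property, which these values and all larger ones satisfy:

$$3C\ge nC_1,\qquad3\Phi\ge n(1+C_2).\tag{5}$$

Part (b) of the next result is their main theorem.

**Theorem 4.6** (Convergence rate, nonconvex case). *Let Assumptions 4.1–4.3 hold and let $\epsilon>0$. Then $\min_{0\le t\le T}\|\nabla F(\theta_t)\|\le\epsilon$ in each of the following cases.*

*(a) The step size satisfies (4), and $T\ge n\lceil2\Delta/(\eta n\epsilon^2)\rceil$.*

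*(b) The constants $C,\Phi$ satisfy (5), and*

$$\eta=\frac1{6LMm},\qquad T=\left\lceil\frac{48\Delta LM}{\epsilon^2}\right\rceil m,\qquad\text{where }m=\left\lceil\frac{4C}\epsilon\right\rceil+\lceil3\Phi\rceil.$$

The descent lemma also gives their Theorem 4.8, which needs one more assumption.

**Assumption 4.7** ($\mu$-PL condition). $F$ attains its minimum $F^*$, and for some $\mu>0$ we have $\|\nabla F(\theta)\|^2\ge2\mu(F(\theta)-F^*)$ for all $\theta$.

**Theorem 4.8** (Convergence rate, $\mu$-PL condition). *Let Assumptions 4.1–4.3 and 4.7 hold, and let $C,\Phi$ satisfy (5). For $0<\epsilon<\sqrt{2\Delta}$, set*

$$\eta=\frac1{6LMm},\qquad T=\left\lceil\frac{12LM}\mu\log\frac{2\Delta}{\epsilon^2}\right\rceil m,\qquad\text{where }m=\left\lceil\sqrt{\frac{8C^2}{\mu\epsilon^2}}\right\rceil+\lceil3\Phi\rceil.$$

*Then $F(\theta_T)-F^*\le\epsilon^2$. For larger $\epsilon$, the point $\theta_0$ already has this accuracy.*

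In Yang et al. (2026), $C$ and $\Phi$ arise as the constants of a window error bound, their Lemma 4.4. One might ask whether sharper constants in that lemma would give a theorem that ours does not cover. The next proposition rules this out whenever there are at least two masks and two samples. It is not used in the proofs of the theorems.

**Proposition 4.9.** *Let $M,N\ge2$, and let $C,\Phi\ge0$ depend only on $C_1,C_2,M,N$. Suppose that*

$$\Big\|\sum_{t=0}^{p-1}\big(S_t\odot\nabla f(\theta_0;z_t)-\nabla F(\theta_0)\big)\Big\|^2\le C^2+\Phi^2\|\nabla F(\theta_0)\|^2\tag{6}$$

*for every $p\ge1$ and every run of OMGD on every problem satisfying Assumptions 4.1–4.3. Then (5) holds.*

**Remark 4.10.** With the largest step size in (4), Theorem 4.6(a) needs $MN\lceil12\Delta LM\kappa/\epsilon^2\rceil$ iterations. For $C_1>0$ and $\epsilon\to0$, the leading term is $12\Delta LM^2NC_1\epsilon^{-3}$. The published constants give $384\Delta LM^{5/2}NC_1\epsilon^{-3}$. We do not claim that the new dependence on $M$ is optimal.

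**Remark 4.11.** Nonnegativity of the masks is implicit in Yang et al. (2026): all their masks are nonnegative, and their proof bounds the entries by $M$. Condition (1) alone would not suffice. For $d=N=1$, $F(\theta)=\theta^2/2$ and the two masks $1\pm s$, every step increases a nonzero $|\theta_t|$ once $s$ is large enough.

## 5 Conclusion

The $\mathcal O(\epsilon^{-3})$ guarantee for OMGD follows from one fact: a cycle that contains a gradient of norm at least $\epsilon$ decreases the objective by at least $\eta n\epsilon^2/2$. Working with the largest gradient of the cycle and the mean value point reduces this fact to two uses of Lemma 4.4. The published constants and the constant-step PL theorem both follow. We have not revisited the diminishing step size results or the lower bounds of Yang et al. (2026).

## Impact Statement

This paper simplifies the analysis of an existing algorithm, and we foresee no specific societal consequences.

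## A Theoretical Details

### A.1 Proof of Lemma 4.4

In each coordinate $c$, the entries $S_{t,c}$ lie in $[0,M]$ and sum to $n$ over the cycle. Hence $\sum_{t\in I}S_{t,c}^2\le Mn$, and Cauchy–Schwarz gives

$$\Big\|\sum_{t\in I}S_t\odot v_t\Big\|^2\le\sum_{c=1}^d\Big(\sum_{t\in I}S_{t,c}^2\Big)\Big(\sum_{t\in I}v_{t,c}^2\Big)\le Mn\cdot na^2.\qquad\square$$

### A.2 Proof of Lemma 4.5

By Assumption 4.3 and $G\ge\epsilon$, every step of the cycle satisfies

$$\|\nabla f(\theta_t;z_t)\|\le C_1+(1+C_2)G\le\kappa G.$$

By (2), Lemma 4.4 and (4), any two iterates of the cycle are therefore within $\eta n\sqrt M\kappa G\le D$ of each other.

Let $\bar g=\frac1n\sum_{t=\tau}^{\tau+n-1}g_t$. The mean value theorem gives a point $\xi$ on the segment from $\theta_\tau$ to $\theta_{\tau+n}$ with

$$F(\theta_\tau)-F(\theta_{\tau+n})=\eta n\,\langle\nabla F(\xi),\bar g\rangle.$$

Since balls are convex, $\xi$ is within $D$ of every iterate of the cycle, including one that attains $G$. Thus

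$$\|\nabla F(\xi)\|\ge G-LD\ge\frac{5G}6.$$

By (3) at $\theta=\xi$, and Lemma 4.4 with $a=LD$,

$$\|\bar g-\nabla F(\xi)\|=\frac1n\Big\|\sum_{t=\tau}^{\tau+n-1}S_t\odot\big(\nabla f(\theta_t;z_t)-\nabla f(\xi;z_t)\big)\Big\|\le\sqrt MLD=\frac G6.$$

Therefore

$$\langle\nabla F(\xi),\bar g\rangle\ge\|\nabla F(\xi)\|\Big(\|\nabla F(\xi)\|-\frac G6\Big)\ge\frac{5G}6\cdot\frac{4G}6\ge\frac{G^2}2.\qquad\square$$

### A.3 Proof of Theorem 4.6

If $\Delta=0$, then $\nabla F(\theta_0)=0$. So assume $\Delta>0$, and put $x=2\Delta/(\eta n\epsilon^2)$.

(a) Suppose that $\|\nabla F(\theta_t)\|>\epsilon$ for all $t\le T$. By Lemma 4.5, each of the first $\lceil x\rceil$ cycles lowers $F$ by more than $\eta n\epsilon^2/2=\Delta/x$. The total decrease exceeds $\Delta$, which is impossible.

(b) By (5) we have $m\ge n\kappa$, so (4) holds. Also $T\ge m\ge n$ and $T\ge48\Delta LMm/\epsilon^2=4nx$. Hence $T\ge n\max\{1,4x\}\ge n\lceil x\rceil$, and (a) applies. $\square$

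### A.4 Proof of Theorem 4.8

Put $\delta_t=F(\theta_t)-F^*$, $\epsilon_0=3\epsilon\sqrt{\mu/8}$ and $b=\epsilon_0^2/(2\mu)=9\epsilon^2/16$. By (5),

$$m\ge\frac{3C}{\epsilon_0}+3\Phi\ge n\Big(1+C_2+\frac{C_1}{\epsilon_0}\Big),$$

so Lemma 4.5 applies with $\epsilon_0$ in place of $\epsilon$. There are two kinds of cycle.

- If $G<\epsilon_0$, the PL condition gives $\delta_t\le b$ at every iterate of the cycle.
- If $G\ge\epsilon_0$, then Lemma 4.5 and $G^2\ge2\mu\delta_\tau$ give $\delta_{\tau+n}\le(1-\mu\eta n)\delta_\tau\le e^{-\mu\eta n}\delta_\tau$.

By induction, $\delta_\tau\le\max\{e^{-\mu\eta\tau}\Delta,\,b\}$ for every multiple $\tau$ of $n$. Take $\tau=n\lfloor T/n\rfloor$. Since $T\ge m\ge n$, we have $\tau\ge T/2$, and so $\mu\eta\tau\ge\log(2\Delta/\epsilon^2)$. It follows that $\delta_\tau\le b$, which finishes the proof when $n$ divides $T$.

Otherwise, consider the cycle starting at $\tau$, run to its end. If $G<\epsilon_0$, then $\delta_T\le b$. If $G\ge\epsilon_0$, write $u=\|\nabla F(\theta_\tau)\|$. Lemma 4.5 gives $u\ge G-LD\ge5G/6$, and hence $\|\theta_T-\theta_\tau\|\le D\le u/(5L)$. We now use the smoothness inequality

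$$F(y)\le F(\theta_\tau)+\langle\nabla F(\theta_\tau),y-\theta_\tau\rangle+\frac L2\|y-\theta_\tau\|^2.$$

At $y=\theta_\tau-\nabla F(\theta_\tau)/L$ it gives $u^2\le2L\delta_\tau$. At $y=\theta_T$ it then gives

$$\delta_T\le\delta_\tau+\Big(\frac15+\frac1{50}\Big)\frac{u^2}L\le\frac{36}{25}\,b<\epsilon^2.\qquad\square$$

### A.5 Proof of Proposition 4.9

Take $d=1$ and an integer $0\le k\le\lfloor N/2\rfloor$. Choose $s_1,\dots,s_N$ so that $k$ of them equal $1$, another $k$ equal $-1$, and the rest equal $0$. Let

$$f(\theta;z^{(i)})=\tfrac12\theta^2+s_ih(\theta),\qquad\text{with }h(\theta)=C_1\theta\ \text{ or }\ h(\theta)=\tfrac12C_2\theta^2.$$

In both cases $F(\theta)=\theta^2/2$ and Assumptions 4.1–4.3 hold.

Use the masks $M,0,\dots,0$. Begin by pairing the first mask with the $p=N-k$ samples that have $s_i\ge0$. The sum in (6) then equals

$$(M-1)(N-k)\theta_0+Mk\,h'(\theta_0).$$

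Taking $\theta_0=0$ for the first choice of $h$, and $\theta_0\to\infty$ for the second, we obtain

$$C\ge MkC_1,\qquad\Phi\ge(M-1)(N-k)+MkC_2.$$

Both bounds are affine in $k$, so they hold for every real $k\in[0,\lfloor N/2\rfloor]$. Since $N\ge2$, we may take $k=N/3$. This gives $3C\ge nC_1$ and $3\Phi\ge2(M-1)N+nC_2\ge n(1+C_2)$, where the last step uses $M\ge2$. $\square$
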